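\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\ty}{\mathcal{Y}}
\newcommand{\eps}{\varepsilon}
\newcommand{\func}[1]{\textsf{#1}}
\newcommand{\Tie}{\mathrm{Tie}}
\title{Exact Optimization of Smoothed Tensor Trains in Linear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Finding the element of largest modulus of a $d$-dimensional tensor in the tensor train (TT) format is NP-hard already for TT-rank three.
We prove that, for every fixed rank, the problem is solved exactly in expected time linear in $d$ once the TT-cores are perturbed by Gaussian noise of any fixed level $\sigma>0$.
The unperturbed cores are arbitrary.
The algorithm is a beam search that keeps the vertices of a convex hull, and we bound all moments of its width independently of $d$.
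The expected time is also jointly polynomial in $d$, the mode size and $1/\sigma$.
For Gaussian TT-tensors of fixed mode size and large rank $R$, the width is $\exp(R^{1/2+o(1)})$.
We also analyze the usual beam search, which keeps the candidates of largest norm.
Over smoothed tensors, the width that it needs to find the optimum is $\exp(d^{1/2+o(1)})$.
\end{abstract}

\noindent
\textsc{The tensor train (TT) format}~\cite{ose} stores a $d$-dimensional array with a number of parameters linear in $d$.
Sums and inner products can then be computed in linear time, but no such method exists in general for the largest element unless $\mathrm P=\mathrm{NP}$.
Chertkov, Ryzhakov, Novikov and Oseledets~\cite{crno} proposed the beam search \func{optima\_tt\_max} for this task.
It usually found the exact optimum in their experiments, including those with random tensors, although its guarantee allows an error factor exponential in $d$.
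They asked for conditions under which the search is efficient, and for modifications with better estimates.

We show that a small amount of independent noise in the cores is such a condition, provided that candidates are selected by convex position.
Our contributions are as follows.
\begin{itemize}
\item For arbitrary cores with Gaussian noise, the expected number of candidates kept by an exact beam search is bounded independently of $d$ (Theorem~\ref{th:main}). No positivity or contraction is assumed.
\item For fixed rank, exact optimization therefore takes expected time linear in $d$. It also has polynomial smoothed complexity (Theorem~\ref{th:time}).
\item Up to a logarithmic factor in the exponent, the width that \func{optima\_tt\_max} needs on smoothed tensors is $\exp\sqrt{d/\sigma}$ (Theorem~\ref{th:norm}).
\item For the Gaussian tensors tested in~\cite{crno}, the width of the exact search is exponential only in about $\sqrt R$ (Theorem~\ref{th:rank}).
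\end{itemize}

\section{BACKGROUND}

A TT-tensor has elements
\[
\ty[n_1,\dots,n_d]=G_1(n_1)G_2(n_2)\cdots G_d(n_d),\qquad 1\le n_k\le N_k,
\]
where the slices $G_k(n)$ of the $k$-th core are real $R_{k-1}\times R_k$ matrices and $R_0=R_d=1$.
We assume $2\le N_k\le N$ and $R_k\le R$, with $R\ge2$.
The problem is to maximize $|\ty|$.
It contains Subset Sum, since $M-(\sum_k a_kn_k-t)^2$ has TT-rank at most three and is positive for large $M$.

We call $1,\dots,d$ sites, and we call the values $n_k$ letters.
A \emph{word} $y$ on an interval $I$ of sites assigns a letter to each site of $I$, and $M_y$ is the ordered product of the corresponding slices.
The empty product is the identity.
A word $x$ on $[1,k]$ is a \emph{prefix}, and we write $v_x$ for the row vector $M_x$.
Norms are Euclidean or spectral, and $s_1\ge s_2\ge\cdots$ are singular values, with $s_2=0$ for a single row or column.

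Following the smoothed analysis of Spielman and Teng~\cite{st}, we call a TT-tensor \emph{$\sigma$-smoothed}, where $0<\sigma\le1$, if
\[
G_k(n)=A_k(n)+\sigma\,\Xi_k(n),\qquad \|A_k(n)\|\le1 .
\]
Here the $A_k(n)$ are arbitrary deterministic matrices, and all entries of all $\Xi_k(n)$ are independent standard normal variables.
The bound on $A_k(n)$ only fixes the scale, because multiplying a core by a nonzero number does not move the optimum.
The \emph{Gaussian TT-tensor} is the case $A_k(n)=0$, $\sigma=1$, $N_k=N$, and $R_k=R$ for $0<k<d$.

Throughout,
\[
\lambda=\frac{6R^2\log(2N)}{\sigma},\qquad b=\lceil\log_2R\rceil .
\]
The letters $C,c$ denote positive absolute constants that may change from line to line.
The constants $C_N,c_N$ may also depend on $N$.

\section{MAIN IDEA}

After $k$ steps, every element of $\ty$ that begins with the prefix $x$ is a linear function of $v_x$.
Hence all that matters for the rest of the search is the \emph{prefix polytope}
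\[
P_k=\operatorname{conv}\{\pm v_x:\ x\text{ is a word on }[1,k]\}\subset\mathbb R^{1\times R_k}.
\]
Let $K_k$ be the number of its pairs of opposite vertices.

\subsection{Description of the main algorithm}

We use the convex hull recursion known from switched linear systems~\cite{gp,wh}.

\medskip
\noindent\textbf{Algorithm 1} (beam search with vertex selection).
\begin{enumerate}
\item Start with the empty prefix and the vector $1$.
\item For $k=1,\dots,d$, extend every retained prefix $x$ by every letter $n$, and compute $v_{xn}=v_xG_k(n)$.
Retain one prefix for each pair of opposite vertices of $\operatorname{conv}\{\pm v_{xn}\}$.
\item Return the word retained at step $d$.
\end{enumerate}

Since $P_k=\operatorname{conv}\bigcup_nP_{k-1}G_k(n)$, the hull formed at step $k$ is $P_k$.
The last hull is the segment with ends $\pm\max|\ty|$.
Thus the algorithm is exact on every input, and its width at step $k$ is $K_k$.

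In the worst case nothing is discarded.
For instance, if the slices are plane rotations through generic angles, all prefix vectors lie on a circle and are vertices.
Our main theorem shows that noise removes this growth completely.

\begin{theorem}\label{th:main}
Let $\ty$ be $\sigma$-smoothed. For all $k\le d$ and all integers $p\ge1$,
\begin{equation}\label{eq:main}
(\E K_k^p)^{1/p}\le\bigl(p\,\lambda\min\{k,\xi\}\bigr)^{CpR},
\qquad\text{where }\ \xi=N^{(R/\sigma)^C}.
\end{equation}
For the Gaussian TT-tensor one may take $\xi=(R\log2N)^C$, so that $\E K_k\le(R\log2N)^{CR}$ for all $k$ and $d$.
\end{theorem}

\subsection{Why the width stays bounded}

The proof, given in the Appendix, has three steps.

First, suppose that a word gives a vertex, and slightly enlarge the slices that it uses.
This hardly changes the distribution of the cores, but the word now wins on a set of directions of substantial volume.
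Different words win on disjoint sets.
It follows that the vertices have only polynomially many different endings of length $j$.

Second, on a long interval all the exponentially many products $M_y$ are close to rank one at once, on the scale of the largest of them.
The number $\xi$ is the length at which this sets in.

Third, suppose that two vertices share their last $j$ letters and differ at the preceding site.
By the second step, two letters at that site are tied up to an error exponentially small in $j$.
Such a tie is exponentially unlikely, which outweighs the polynomial number of endings.
So the number of endings soon stops growing with $j$.

\section{COMPLEXITY OF THE ALGORITHM}

We count arithmetic operations and comparisons of real numbers.

\begin{theorem}\label{th:time}
On a $\sigma$-smoothed TT-tensor, Algorithm~1 finds the exact maximum of $|\ty|$ with an expected number of operations at most
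\[
d\,N^2\bigl(\lambda\min\{d,\xi\}\bigr)^{CR}.
\]
For fixed $R$ this is polynomial in $d$, $N$ and $1/\sigma$.
For fixed $R$ and $\sigma$ it is at most $d$ times a polynomial in $N$.
For the Gaussian TT-tensor it is at most $dN^2(R\log2N)^{CR}$.
\end{theorem}

\begin{proof}
Step $k$ has $m\le NK_{k-1}$ candidates.
Remove zero vectors and repetitions up to sign.
A remaining vector $v$ is a vertex exactly when some $u$ satisfies $vu>1$ and $|v'u|\le1$ for all other remaining $v'$.
This is decided by a linear program with at most $R$ variables and $2m$ constraints, which can be solved in $R^{CR}m$ operations~\cite{cm}.
The step therefore costs at most $R^{CR}N^2K_{k-1}^2$.
Apply Theorem~\ref{th:main} with $p=2$ and sum over $k$.
\end{proof}

\section{ACCURACY OF NORM-BASED SELECTION}

For a prefix $x$, define the score $S(x)=\bigl(\sum_y\ty[xy]^2\bigr)^{1/2}$, where $y$ runs over all completions of $x$.
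The method \func{optima\_tt\_max} with width $K$ keeps, at each step, the $K$ extensions of highest score~\cite{crno}.
We now determine how large $K$ must be for it to return the optimum.

\begin{theorem}\label{th:norm}
\textup{(a)} Let $\ty$ be $\sigma$-smoothed and $0<\beta<1$.
The method \func{optima\_tt\_max} finds the exact maximum of $|\ty|$ with probability at least $1-\beta$ if
\[
\log K\ge C\sqrt{\lambda d\log R}\;\log\frac{dNR}{\sigma\beta}.
\]
\textup{(b)} For all $\sigma\le c$ and $d\ge1/\sigma$, there is a $\sigma$-smoothed tensor with $N=R=2$ on which the method fails with probability at least $0.98$ whenever $\log K\le c\sqrt{d/\sigma}$.
\end{theorem}

Part (a) is proved in the Appendix.

\begin{proof}[Proof of \textup{(b)}]
For $k\le d-2$, take $R_k=1$ and $A_k(1)=A_k(2)=1$.
Take $A_{d-1}(1)=(0.8,\,0)$ and $A_{d-1}(2)=(0.7,\,0.7)$, and let $A_d(1),A_d(2)$ be the coordinate vectors.
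The last two cores form a $2\times2$ matrix.
For small $\sigma$, with probability at least $0.99$, its entry of largest modulus is in row $1$, while row $2$ has more than $1.2$ times the norm of row $1$.

Let $m=\lfloor c'\sqrt{d/\sigma}\rfloor$, with $c'$ a small constant.
Each site $k\le d-2$ satisfies $\bigl|\log|G_k(1)/G_k(2)|\bigr|\le0.1/m$ with probability at least $c\min\{1,1/(m\sigma)\}$, independently of the others.
Since $d\ge1/\sigma$, the Chernoff bound gives at least $m$ such sites with probability at least $0.99$.
Then $2^m$ prefixes of length $d-2$ have scores within a factor $e^{0.1}<1.2$ of the best.

Up to step $d-2$ the score is a product over sites, so the beam holds exactly the $K$ best prefixes.
If $K\le2^m$, all $K$ extensions by letter $2$ outscore every extension by letter $1$.
The optimum is then lost at step $d-1$.
\end{proof}

In this example the beam fills with multiples of a single vector.
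Algorithm~1 keeps only the longest of them.

\section{RANDOM TT-TENSORS}

The bound~\eqref{eq:main} has exponent proportional to $R$.
For Gaussian tensors of fixed mode size, the typical width is much smaller.

\begin{theorem}\label{th:rank}
Let $\ty$ be the Gaussian TT-tensor.

\textup{(a)} For all $d$, all $k\le d$ and $0<\beta<1$, with probability at least $1-\beta$,
\[
\log K_k\le C_N\sqrt R\,(\log R)^2\log(R/\beta).
\]

\textup{(b)} If $k=\lfloor c_N\sqrt R\rfloor<d$, then $K_k=N^k$ with probability at least $1-Ce^{-\sqrt R}$.
\end{theorem}

The proof is in the Appendix.
In particular, let $N$ be fixed, $R\to\infty$ and $\sqrt R\le d\le\exp(R^{o(1)})$.
Taking $\beta=d^{-2}$ shows that the largest width in Algorithm~1 is $\exp(R^{1/2+o(1)})$ with probability tending to one.

\section{RELATED WORK}

Other methods for the largest element of a low-rank tensor use power iterations~\cite{gjl} or submatrices of maximum volume~\cite{ttopt}.
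Rank truncation can destroy the optimum in a power iteration~\cite{gjl}.
Norm-based beam search is also used for tensor network states in~\cite{ddy}, where it is noted that making it exact by backtracking takes exponential time in the worst case.
Sequential compression of prefix vectors is used in~\cite{bcfm} to approximate sums of absolute values.
We know of no earlier published linear-time or smoothed polynomial guarantee for exact maximization of general TT-tensors of fixed rank.

The recursion in Algorithm~1 is not new.
Apart from the symmetrization, it is the algorithm of Wu and He~\cite{wh}, which is related to the invariant polytope method~\cite{gp} and to value iteration for partially observed processes~\cite{ss}.
Wu and He prove polynomial vertex bounds for special families, such as pairs of binary $2\times2$ matrices.
Our contribution is the bound for arbitrary perturbed cores.

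Lemma~\ref{lem:tie} below is a version of the winner gap estimate of Beier and V\"ocking~\cite{bv}.
Smoothed bounds on the number of Pareto optima and on its moments~\cite{mo,br} are the closest analogues of Lemma~\ref{lem:moments}.
They concern perturbed linear objectives and grow with the number of variables.
Shifting a perturbation so that a chosen solution wins is a familiar device, used for example in~\cite{kv}.

Gaps between the singular values of a single product of perturbed matrices are proved in~\cite{afgq,bdq}.
The ideas of joining blocks through one noisy matrix and of exploiting rare favorable blocks come from~\cite{fgq,afgq}.
We adapt them to the maximum over all words, where the maximizing word depends on the noise.

\section{DISCUSSION}

The results concern the element of largest modulus.
The reduction in~\cite{crno} to the opposite extreme value subtracts a constant tensor, and the difference is no longer smoothed in our sense.
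Independence of the noise between cores is also used throughout.

Our constants are large, and the theorems are not predictions of practical running times.
In particular, the bound on $\xi$ for arbitrary cores is exponential in a power of $R/\sigma$.
So Theorem~\ref{th:time} gives one estimate that is linear in $d$ and another that is polynomial in $1/\sigma$.
We have not proved an estimate with both properties.
It would follow from Lemma~\ref{lem:gap} with $\xi$ polynomial in $1/\sigma$.
We also leave open whether the lower bound of Theorem~\ref{th:norm}(b) holds for the Gaussian TT-tensor.

\section{CONCLUSION}

At fixed rank, the hardness of TT-tensor maximization does not survive noise in the cores.
A single pass with bounded expected width finds the exact optimum in any dimension.
The selection rule is essential, since keeping the candidates of largest norm can require width exponential in $\sqrt d$ on the same class of inputs.

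\section{APPENDIX}

\subsection{Basic properties of smoothed TT-cores}

Write $G$ for the collection of all cores.
Given $\eps>0$ and a word $y$ on $I$, let $T_yG$ be obtained by multiplying each slice $G_l(y_l)$, $l\in I$, by $1+\eps$.

\begin{lemma}\label{lem:shift}
Let $|I|=j$ and $0<\eps\le\sigma/(6R^2)$.
There is a random variable $\rho\ge0$ with $(\E\rho^q)^{1/q}\le e^{\lambda j\eps}$ for $1\le q\le\sigma/(6R^2\eps)$ such that, for all non-negative measurable functions $\varphi_y$,
\[
\E\sum_y\varphi_y(T_yG)\le\E\Bigl[\rho\sum_y\varphi_y(G)\Bigr].
\]
\end{lemma}

\begin{proof}
Let $\rho_y$ be the density of the law of $T_yG$ with respect to the law of $G$, and put $\rho=\max_y\rho_y$.
The displayed inequality is immediate.
It suffices to bound the moment of order $q=\sigma/(6R^2\eps)$.

Consider an entry with mean $a$, and let $\kappa=1-(q-1)\bigl((1+\eps)^2-1\bigr)$.
Then $1\ge\kappa\ge1-3q\eps\ge1-1/(2R^2)$.
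Gaussian integration shows that the $q$-th moment of the density ratio for this entry is
\[
(1+\eps)^{1-q}\,\kappa^{-1/2}\exp\frac{q(q-1)\eps^2a^2}{2\kappa\sigma^2}.
\]
A slice has at most $R^2$ entries, and their squared means sum to at most $R$.
It therefore contributes at most $\kappa^{-R^2/2}\exp\bigl(1/(72\kappa R^3)\bigr)\le2$.
Hence $\E\rho^q\le\sum_y\E\rho_y^q\le(2N)^j=e^{q\lambda j\eps}$.
\end{proof}

Let $D_l=\max_n\|G_l(n)\|$.
Standard Gaussian estimates give $\E D_l\le1+2\sqrt R+\sqrt{2\log N_l}\le\lambda$.
So, for a unit row $\alpha$ and a unit column $\alpha'$ independent of the $l$-th core,
\begin{equation}\label{eq:routine}
\Pp(D_l>1/\theta)\le\lambda\theta,\qquad
\Pp\bigl(|\alpha G_l(1)\alpha'|<\theta\bigr)\le\lambda\theta .
\end{equation}

The next lemma says that a few extensions of one vector span the whole space.

\begin{lemma}\label{lem:span}
Let $0\le a\le d-b$, and let $t\le b$ be the least non-negative integer with $2^t\ge R_{a+t}$.
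Let $v\in\mathbb R^{1\times R_a}$ be independent of the cores in $(a,a+b]$.
Let $Q$ be the matrix with rows $vM_y$, where $y$ runs over the words on $(a,a+t]$ with letters in $\{1,2\}$.
For $0<\theta\le1$, with probability at least $1-\lambda^2\theta$,
\[
\|Qu\|\ge\theta^b\|v\|\,\|u\|\quad\text{for all }u .
\]
\end{lemma}

\begin{proof}
Let $Q_l$ be the corresponding matrix after $l$ steps.
For $l<t$ it has fewer rows than columns, so $Q_l=FO$ with $F$ square and $O$ having orthonormal rows.
Up to the order of rows,
\[
Q_{l+1}=\begin{pmatrix}F&0\\0&F\end{pmatrix}H,\qquad
H=\begin{pmatrix}OG_{a+l+1}(1)\\OG_{a+l+1}(2)\end{pmatrix}.
\]
Thus $s_{\min}(Q_{l+1})\ge s_{\min}(Q_l)s_{\min}(H)$.
Given $Q_l$, the entries of $H$ are independent normal variables of variance $\sigma^2$.

Fix a maximal square submatrix of $H$.
Its size is at most $R$.
If $s_{\min}(H)<\theta$, some row of this submatrix is within $\sqrt R\,\theta$ of the span of its other rows.
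This has probability at most $R^{3/2}\theta/\sigma$.
Sum over at most $b$ steps, and note that $Q=Q_t$ has at least as many rows as columns.
\end{proof}

For an interval $I$, with maxima over the words on $I$, put
\[
\Phi(I)=\max_ys_1(M_y),\qquad
\Psi(I)=\max_ys_1(M_y)s_2(M_y),\qquad
\tau(I)=\frac{\Psi(I)}{\Phi(I)^2}\le1 .
\]
Suppose that $I$ consists of $I_1$, a site $l$, and $I_2$, in this order.
Leading singular vectors of the maximizing products on $I_1$ and $I_2$ give unit vectors $\alpha,\alpha'$, independent of the $l$-th core, with
\begin{equation}\label{eq:glue}
\Phi(I)\ge\Phi(I_1)\Phi(I_2)\max_n|\alpha G_l(n)\alpha'| .
\end{equation}

\begin{lemma}\label{lem:gap}
For every interval $I$ we have $\E\,\tau(I)^{1/8}\le2e^{-|I|/\xi}$, where $\xi=N^{(R/\sigma)^C}$.
For the Gaussian TT-tensor one may also take $\xi=C_N\sqrt R\log R$ or $\xi=(R\log2N)^C$.
\end{lemma}

\begin{proof}
\emph{Step 1: the cost of a cut.}
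The quantity $s_1s_2$ is submultiplicative, so $\Psi(I)\le\Psi(I_1)\Psi(I_2)D_l^2$.
With~\eqref{eq:glue}, this gives $\tau(I)\le\tau(I_1)\tau(I_2)(D_l/X)^2$, where $X=\max_n|\alpha G_l(n)\alpha'|$.
Given the other cores, $X/\sigma$ stochastically dominates the largest modulus of $N_l$ independent standard normal variables.
Hence $\E X^{-1/2}\le C\sigma^{-1/2}(\log N_l)^{-1/4}$, while $\E D_l^{1/2}\le C(R\log N_l)^{1/4}$.
By the Cauchy--Schwarz inequality, with $\Gamma=CR/\sigma$,
\begin{equation}\label{eq:cut}
\E\bigl[\tau(I)^{1/8}\bigm|\text{all cores except the $l$-th}\bigr]\le\Gamma\,\tau(I_1)^{1/8}\tau(I_2)^{1/8}.
\end{equation}

\emph{Step 2: amplification.}
Put $\tau_0=(2\Gamma^2)^{-8}$.
Suppose that every interval of $\ell$ sites has $\tau\le\tau_0$ with probability at least $p_0$.
We show that $\xi=6\ell/p_0$ works.

Choose $\lfloor|I|/(\ell+2)\rfloor$ disjoint groups of $\ell+2$ consecutive sites in $I$.
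Call a group good if its middle $\ell$ sites have $\tau\le\tau_0$.
Condition on the middle cores of all groups, and apply~\eqref{eq:cut} successively at both end sites of each good group.
Each good group contributes at most $\Gamma^2\tau_0^{1/8}=1/2$, and every other piece has $\tau\le1$.
Groups are good independently, so
\[
\E\,\tau(I)^{1/8}\le(1-p_0/2)^{\lfloor|I|/(\ell+2)\rfloor}\le2e^{-p_0|I|/(6\ell)} .
\]

\emph{Step 3: arbitrary cores.}
Take $\ell=1$.
Let $g$ be one entry of $\Xi_l(1)$, and let $D=2\E D_l\le C\sqrt{R\log N}$.
By the Jensen and Markov inequalities, with probability at least $1/2$ all slices have norm at most $D$ when $g$ is replaced by zero.
On this event they have $s_2\le D$ for every value of $g$, since $g$ enters through a matrix of rank one.
If also $\sigma g\ge2D/\tau_0$, then $\Phi(\{l\})\ge D/\tau_0$, and so $\tau(\{l\})\le\tau_0$.
The two events are independent.
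Therefore we may take $p_0=N^{-(R/\sigma)^C}$.

\emph{Step 4: Gaussian cores with fixed $N$.}
An interval containing site $1$ or $d$ has $\tau=0$, so consider an interior interval of $\ell$ sites.
Put $\mu=\log N$ and $\zeta=\log\chi_R$, where $\chi_R$ is the length of a standard normal vector in $\mathbb R^R$.
A new slice multiplies the length of a vector by $\chi_R$.
It multiplies the area spanned by two vectors by a product $\chi_R\chi_{R-1}$ of independent factors.
Also, $s_1(M)s_2(M)$ is at most $R$ times the largest area spanned by two rows of $M$.
Hence, with independent copies $\zeta_i$ of $\zeta$,
\begin{equation}\label{eq:union}
\Pp(\log\Psi>\log R+z)\le R^2e^{\mu\ell}\,\Pp(\zeta_1+\dots+\zeta_{2\ell}>z).
\end{equation}

As $R\to\infty$, the moment generating function of $\sqrt{2R}\,(\zeta-\frac12\log R)$ tends pointwise to the standard normal one.
This follows from Stirling's formula for the moments of $\chi_R$.
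Apply the Chernoff bound with parameter $1.1\sqrt\mu$ to these normalized variables.
For $R\ge C_N$, inequality~\eqref{eq:union} gives
\[
\log\Psi\le\log R+\ell\log R+2.2\,\ell\sqrt{\mu/(2R)}
\]
except with probability $R^2e^{-0.2\mu\ell}$.

To bound $\Phi$ from below, put independent standard normal weights on the edges of the $N$-ary tree.
The largest weight of a path of length $m$ from the root, divided by $m$, tends almost surely to $\sqrt{2\mu}$~\cite{big}.
It is bounded below by the average weight along one fixed path.
So we can fix $m=m(N)$ for which the largest weight has mean at least $1.35\,m\sqrt\mu$.

Now apply all words of length at most $m$ to a unit vector, and let $R\to\infty$.
By the law of large numbers and induction on the level, the cosines between different vectors on one level tend to zero in probability.
Given one level, the ratios of squared lengths on the edges to the next level form a sum of $R$ independent identically distributed vectors.
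These have bounded third moments and covariance tending to twice the identity.
By the central limit theorem, the normalized logarithmic increments on all edges converge jointly to independent standard normal variables.
Their largest path sum has second moment at most $C_N$, so its mean is at least $1.3\,m\sqrt\mu$ for $R\ge C_N$.

Let $m$ divide $\ell$, and choose the best word greedily in successive blocks of $m$ sites.
The gains are independent and identically distributed, by rotation invariance.
Chebyshev's inequality gives
\[
\log\Phi\ge\tfrac12\ell\log R+1.2\,\ell\sqrt{\mu/(2R)}
\]
except with probability $C_N/\ell$.
When both bounds hold, $\tau\le R\exp\bigl(-0.2\,\ell\sqrt{\mu/(2R)}\bigr)$.
So Step~2 applies with $p_0=1/2$ and some $\ell\le C_N\sqrt R\log R$.
The remaining ranks $R<C_N$ are covered by Step~3.

\emph{Step 5: Gaussian cores with large $N$.}
By Step~4 we may assume $\mu\ge16$.
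The density $f(z)\propto\exp(Rz-e^{2z}/2)$ of $\zeta$ is log-concave.
Define $t$ by $\Pp(\zeta>t)=1/N$, and put $\kappa=Nf(t)$.
Both $\Pp(\zeta>z)$ and $\Pp(\zeta\le z)$ are log-concave in $z$.
The tangent lines of their logarithms at $t$ give
\[
\Pp(\zeta>z)\le e^{-\mu-\kappa(z-t)}\ \text{ for all }z,
\qquad
\Pp(\zeta\le z)^N\le e^{\kappa(z-t)}\ \text{ for }z\le t .
\]
Let $\Sigma_m$ be a sum of $m$ independent exponential variables of mean one.
In the stochastic order, $\zeta$ is at most $t+(\Sigma_1-\mu)/\kappa$, and the maximum of $N$ independent copies of $\zeta$ is at least $t-\Sigma_1/\kappa$.

Choosing one letter at a time greedily, we get $\log\Phi\ge\ell t-2\ell/\kappa$ except with probability $\Pp(\Sigma_\ell>2\ell)\le1/\ell$.
By~\eqref{eq:union}, we get $\log\Psi\le\log R+2\ell t-5\ell/\kappa$ except with probability
\[
R^2e^{\mu\ell}\,\Pp\bigl(\Sigma_{2\ell}>(2\mu-5)\ell\bigr)
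\le R^2e^{\mu\ell}\,4^{2\ell}e^{-\frac34(2\mu-5)\ell}\le R^2e^{-\ell}.
\]
When both bounds hold, $\tau\le Re^{-\ell/\kappa}$.

Finally, $r=e^t$ is at most $\sqrt R+\sqrt{2\mu}$ by Gaussian concentration.
The bound $\int_r^\infty x^{R-1}e^{-x^2/2}dx\ge r^{R-1}e^{-r^2/2}/(r+1)$ gives $\kappa\le r(r+1)\le C(R+\mu)$.
So Step~2 applies with $p_0=1/2$ and some $\ell\le C(R+\mu)\log R$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}

Fix $k$, and let $\xi\ge1$ be any value for which Lemma~\ref{lem:gap} holds.
For a column $u$, put $h_l(u)=\max_{v\in P_l}|vu|$.
Define
\[
B=\{u:\ u^T\in\operatorname{span}P_k,\ h_k(u)\le1\}.
\]
Almost surely this is a symmetric convex body in a subspace of dimension between $1$ and $R$.
Let $\nu$ be the uniform probability measure on $B$.
The maps $T_y$ change $B$ and $\nu$, but they do not change the subspace.

Call $x$ a \emph{vertex word} if $v_x$ is a vertex of $P_k$.
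For such a word, some $u\in B$ satisfies $v_xu=1$.
Let $V_j$ be the number of different endings of length $j$ of vertex words.
Then $V_j$ is non-decreasing in $j$, and $K_k\le V_k$.

Given $1\le j\le k$, put $i=k-j$.
For a word $y$ on $(i,k]$, let $f_y(u)=h_i(M_yu)$, so that $h_k=\max_yf_y$.
The cells
\[
\mathcal C_y=\{u\in B:\ f_y(u)>f_z(u)\text{ for all }z\ne y\}
\]
are disjoint.

\begin{lemma}\label{lem:moments}
For all integers $p\ge1$ and $1\le j\le k$, we have $\E V_j^p\le(\lambda j)^{Cp^2R}$.
\end{lemma}

\begin{proof}
Let $Z(\eps)$ count the words $y$ for which some $u_0\in B$ has $f_y(u_0)\ge1-\eps/8$.
Clearly $1\le V_j\le Z(\eps)$.
Let $\eps\le1/(9\lambda j)$, take such $y$ and $u_0$, and set
\begin{equation}\label{eq:U}
U=(1-\eps/8)u_0+(\eps/8)B\subset B .
\end{equation}
On $U$ we have $f_y\ge(1-\eps/8)^2-\eps/8\ge1-\eps/2$, and $f_z\le1$ for every $z$.

Use primes for objects computed from $T_yG$.
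Then $f'_y=(1+\eps)^jf_y$, and $f_z\le f'_z\le(1+\eps)^{j-1}f_z$ for $z\ne y$.
Since $(1+\eps)^j\le2$, we have $B/2\subset B'\subset B$.
Since $(1+\eps)(1-\eps/2)>1$, we obtain
\begin{equation}\label{eq:cell}
U/2\subset\mathcal C'_y,\qquad\nu'(U/2)\ge(\eps/16)^R .
\end{equation}
Moreover, $(1+\eps)^{-j}B\subset B'$ and $(1+\eps)^{-j}(1-\eps/8)\ge1-9j\eps/8$, so $Z(\eps)\le Z'(9j\eps)$.

For real $p\ge1$, apply Lemma~\ref{lem:shift} with $\varphi_y=\nu(\mathcal C_y)Z(9j\eps)^{p-1}$.
As the cells are disjoint,
\[
\E Z(\eps)^p\le(16/\eps)^R\,\E\bigl[\rho\,Z(9j\eps)^{p-1}\bigr].
\]
For $p=1,\frac32,2,\dots$, put $\eps_p=\lambda^{-1}(9j)^{1-2p}$ and $m_p=\E Z(\eps_p)^p$.
Then $m_1\le e(16/\eps_1)^R$.
For $p>1$ we have $9j\eps_p=\eps_{p-1/2}$ and $2p-1\le\sigma/(6R^2\eps_p)$.
H\"older's inequality, with exponent $2p-1$ on $\rho$, gives
\[
m_p\le e(16/\eps_p)^R\,m_{p-1/2}^{(2p-2)/(2p-1)}\le e(16/\eps_p)^R\,m_{p-1/2}.
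\]
Hence $m_p\le\bigl(e(16/\eps_p)^R\bigr)^{2p-1}\le(\lambda j)^{Cp^2R}$.
\end{proof}

Taking $j=k$ proves~\eqref{eq:main} with $k$ in place of the minimum.
It remains to show that $V_j$ stops growing.

For a site $i\le k$, let $F_n(u)$ be the maximum of $|v_xu|$ over the words $x$ on $[1,k]$ with $x_i=n$.
Let $\Tie_i(\eta)$ be the set of $u\in B$ for which at least two letters $n$ satisfy $F_n(u)\ge(1-\eta)h_k(u)$.

\begin{lemma}\label{lem:tie}
For every $\eta>0$, we have $\E\,\nu(\Tie_i(\eta))\le8\lambda\eta$.
\end{lemma}

\begin{proof}
We may assume $4\lambda\eta\le1$.
The sets $B_n=\{u\in B:F_n(u)\ge(1-\eta)h_k(u)\}$ cover $B$, so $\nu(\Tie_i(\eta))\le\sum_n\nu(B_n)-1$.

Multiply $G_i(n)$ by $1+\eps$, where $\eps=2\eta$.
The new body lies between $B/(1+\eps)$ and $B$.
On $B_n/(1+\eps)$, apart from the origin, the new $F_n$ is strictly larger than every other $F_{n'}$.
So the region where $n$ is the strict winner has new measure at least $(1+\eps)^{-R}\nu(B_n)$.
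For a given collection of cores these regions are disjoint.
Lemma~\ref{lem:shift} with $I=\{i\}$ gives
\[
\E\sum_n\nu(B_n)\le(1+\eps)^Re^{\lambda\eps}\le e^{4\lambda\eta}\le1+8\lambda\eta .\qedhere
\]
\end{proof}

For $b+1<j<k$, put $i=k-j$, $a=k-b$ and $J=(i+1,a]$.
Let $r_l=\Phi([1,l])$ be the largest norm of a vector in $P_l$.
Let $\omega$ be the maximum of $\|M_zu\|$ over $u\in B$ and words $z$ on $(a,k]$.
Define
\[
\Delta_j=(r_{i+1}\,\omega)^2\,\Psi(J),\qquad\theta_j=e^{-j/(4b\xi)} .
\]
The number $\Delta_j$ controls how far the endings of length $j$ are from rank one.
Indeed, let $y$ be a word on $(i,k]$, let $v,\tilde v\in P_i$, and let $u,\tilde u\in B$.
Factoring $M_y$ at the two ends of $J$ bounds a $2\times2$ determinant:
\begin{equation}\label{eq:det}
\bigl|(vM_yu)(\tilde vM_y\tilde u)-(vM_y\tilde u)(\tilde vM_yu)\bigr|\le\Delta_j .
\end{equation}

\begin{lemma}\label{lem:delta}
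For $b+1<j<k$, we have $\Pp(\Delta_j>\theta_j)\le C\lambda^2\theta_j$.
\end{lemma}

\begin{proof}
Write $\theta=\theta_j$.
We may assume $\theta\le1/(2R)$, as otherwise the claim is trivial.
By~\eqref{eq:routine}, \eqref{eq:glue} and Lemma~\ref{lem:span}, the following hold outside an event of probability $C\lambda^2\theta$:
\begin{itemize}
\item $D_l\le1/\theta$ for $l=i+1$ and for $l\in(a,k]$;
\item $r_a\ge\theta\,r_i\,\Phi(J)$;
\item the conclusion of Lemma~\ref{lem:span} for a longest vector $v\in P_a$.
\end{itemize}
Take $u\in B$ and a word $z$ on $(a,k]$.
Write $M_zu=M_{z'}w$, where $z'$ is the part of $z$ on $(a,a+t]$ and $w$ is the rest of the product applied to $u$.
Then $h_{a+t}(w)\le h_k(u)\le1$.
The matrix $Q$ has fewer than $2R$ rows, and all of them lie in $P_{a+t}$.
So $\theta^br_a\|w\|\le\|Qw\|\le\sqrt{2R}$.

It follows that $\omega\le\sqrt{2R}\,\theta^{-2b}/r_a$.
Since $r_{i+1}\le r_i/\theta$, we get
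\[
\Delta_j\le2R\,\theta^{-4b-4}\tau(J)\le\theta^{-4b-5}\tau(J).
\]
We have $j=4b\xi\log(1/\theta)$ and $\theta\le1/4$, so $|J|=j-b-1\ge\frac94b\xi\log(1/\theta)$.
Lemma~\ref{lem:gap} and Markov's inequality give
\[
\Pp\bigl(\tau(J)>\theta^{4b+6}\bigr)\le2\,\theta^{9b/4-(4b+6)/8}\le2\theta .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:split}
For $b+1<j<k$, we have $\Pp(V_{j+1}>V_j)\le(\lambda j)^{CR}\,\theta_j^{1/2}$.
\end{lemma}

\begin{proof}
If $V_{j+1}>V_j$, there is a word $y$ on $(i,k]$ such that $ny$ is the ending of a vertex word for two different letters $n$.
Take $\eps=1/(9\lambda j)$, and form the set $U$ of~\eqref{eq:U} for this $y$.

Fix either of the two letters $n$.
There are a prefix $x$ on $[1,i]$ ending in $n$ and a vector $\tilde u\in B$ with $v_xM_y\tilde u=1$.
For $u\in U$, choose $v\in P_i$ with $vM_yu=f_y(u)\ge1/2$.
Apply~\eqref{eq:det} with $\tilde v=v_x$.
Since $|vM_y\tilde u|\le1$, we obtain
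\[
|v_xM_yu|\ge f_y(u)-\Delta_j\ge(1-2\Delta_j)f_y(u).
\]
The map $T_y$ multiplies both $|v_xM_yu|$ and $f_y(u)$ by $(1+\eps)^j$, and afterwards $f'_y(u)=h'_k(u)$.
This holds for both letters, so $U/2\subset\Tie'_i(2\Delta_j)$.

Under $T_y$, the numbers $r_{i+1}$ and $\Psi(J)$ do not decrease, and $\omega'\ge\omega/2$.
Hence $\Delta_j\le4\Delta'_j$.
By~\eqref{eq:cell}, the function $\varphi_y=\nu\bigl(\mathcal C_y\cap\Tie_i(8\Delta_j)\bigr)$ satisfies $\varphi_y(T_yG)\ge(\eps/16)^R$.

Lemma~\ref{lem:shift}, the Cauchy--Schwarz inequality and Lemma~\ref{lem:tie} now give
\[
\Pp(V_{j+1}>V_j)\le(16/\eps)^R\,\E\bigl[\rho\,\nu(\Tie_i(8\Delta_j))\bigr]
\le e(16/\eps)^R\bigl(\Pp(\Delta_j>\theta_j)+64\lambda\theta_j\bigr)^{1/2}.
\]
Apply Lemma~\ref{lem:delta}.
\end{proof}

We can now finish the proof of Theorem~\ref{th:main}.
If $k\le b+2$, then $k\le\lambda$ and Lemma~\ref{lem:moments} suffices.
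Otherwise, considering the last increase of the sequence $V_j$ gives
\[
K_k^p\le V_{b+2}^p+\sum_{j=b+2}^{k-1}V_{j+1}^p\,\mathbf 1\{V_{j+1}>V_j\}.
\]
By the Cauchy--Schwarz inequality and Lemmas~\ref{lem:moments} and~\ref{lem:split},
\[
\E K_k^p\le\lambda^{Cp^2R}+\sum_{j\ge1}(\lambda j)^{Cp^2R}e^{-j/(16b\xi)} .
\]
For $m,L\ge1$ we have $\sum_jj^me^{-j/L}\le(CmL)^{m+1}$.
Since $b\le R\le\lambda$, the right side is at most $(p\lambda\xi)^{Cp^2R}$ with a larger $C$. \qed

\subsection{Proof of Theorem~\ref{th:norm}(a)}

Let $x^*$ maximize $|\ty|$, and let $x^*_{\le k}$ be its prefix of length $k$.
The method succeeds if, for every $k$, at most $K$ prefixes of length $k$ have score at least $S(x^*_{\le k})$.
Let $S_k$ be the largest score at length $k$.
We first show that, for each $k$ and $0<\theta\le1$, with probability at least $1-C\lambda^2\theta$,
\begin{equation}\label{eq:score}
S(x^*_{\le k})\ge e^{-\Lambda}S_k,\qquad\text{where }\ e^{\Lambda}=N^{b/2}\theta^{-2b-2}.
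\end{equation}

If $k+b\ge d$, this follows from $S(x^*_{\le k})\ge\max|\ty|\ge N^{-b/2}S_k$.
Otherwise, let $W_l$ be the matrix with columns $M_y$, where $y$ runs over the words on $(l,d]$.
Then $S(x)=\|v_xW_l\|$ for prefixes of length $l$.
Choose a unit vector $z$ with $\|W_{k+b}z\|=\|W_{k+b}\|$.
Apply Lemma~\ref{lem:span} to the reversed and transposed train, starting from $W_{k+b}z$.
It gives a deterministic $l\in[k,k+b]$ such that, with probability at least $1-\lambda^2\theta$,
\[
\|vW_l\|\ge\theta^b\|W_{k+b}\|\,\|v\|\quad\text{for all rows }v .
\]
Let $v^*$ be the vector of $x^*_{\le l}$.
By~\eqref{eq:routine} and~\eqref{eq:glue}, outside an event of probability $C\lambda^2\theta$, we have $r_{k+b}\le\theta^{-b}r_l$ and
\[
\theta\,r_l\,\Phi((l+1,d])\le\max|\ty|\le\theta^{-1}\|v^*\|\,\Phi((l+1,d]).
\]
So $\|v^*\|\ge\theta^2r_l$.
We conclude that
\[
S(x^*_{\le k})\ge S(x^*_{\le l})\ge\theta^{b+2}r_l\|W_{k+b}\|,
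\qquad
S_k\le N^{b/2}\theta^{-b}r_l\|W_{k+b}\|,
\]
which proves~\eqref{eq:score}.
With $\theta=\beta/(C\lambda^2d)$, it holds for all $k$ with probability at least $1-\beta/2$.

Let $Y_k$ count the prefixes $x$ of length $k$ with $S(x)\ge e^{-\Lambda}S_k$.
Apply $T_x$ to such a prefix.
A prefix at Hamming distance $m$ from $x$ loses a factor $(1+\eps)^m$ relative to $x$.
So the prefix of highest new score is within distance $\Lambda/\log(1+\eps)\le2\Lambda/\eps$ of $x$.

Let $\varphi_x$ be the indicator that the prefix of highest score, with ties broken lexicographically, lies within this distance of $x$.
A Hamming ball of this radius has at most $(dN)^{2\Lambda/\eps}$ points.
Lemma~\ref{lem:shift} gives
\[
\E Y_k\le\exp\bigl(\lambda d\eps+2\Lambda\log(dN)/\eps\bigr)=e^{2\lambda d\eps}
\quad\text{for }\ \eps=\sqrt{\frac{2\Lambda\log(dN)}{\lambda d}} .
\]
If this $\eps$ exceeds $\sigma/(6R^2)$, the bound still holds, since it then exceeds $N^d$.
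By Markov's inequality, $\max_kY_k\le(2d/\beta)e^{2\lambda d\eps}$ with probability at least $1-\beta/2$.
Substituting $\Lambda\le C\log R\cdot\log\bigl(dNR/(\sigma\beta)\bigr)$ completes the proof. \qed

\subsection{Proof of Theorem~\ref{th:rank}}

(a) We keep the notation of the proof of Theorem~\ref{th:main}, with $\xi=C_N\sqrt R\log R$.
By Lemma~\ref{lem:split}, there is an integer $L\le(R/\beta)^{C_N}$ such that, with probability at least $1-\beta/3$, the sequence $V_j$ is constant for $j\ge L$.
In that case $K_k\le V_{L'}$, where $L'=\min\{L,k\}$.

Put $\eps=1/(\lambda L)$.
Choose $j$ with $b+1<j\le C_Nb\xi\log(R/\beta)$ so large that $\theta_j\le\eps/4$ and the bound of Lemma~\ref{lem:delta} is at most $\beta/3$.
If $L'\le j$, then $V_{L'}\le N^j$ and we are done.
Otherwise put $i=k-j$, and suppose that $\Delta_j\le\eps/4$.

Write a vertex word as $xy$, with $x$ on $[1,i+1]$, and take $u\in B$ with $v_{xy}u=1$.
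Let $M$ be the product along $y$ on $J$, and let $w$ be the rest of the product applied to $u$.
Then $\|w\|\le\omega$ and $1=v_xMw\le r_{i+1}s_1(M)\,\omega$.
Hence $r_{i+1}s_2(M)\,\omega\le\Delta_j$.

So replacing $M$ by its best rank-one approximation changes $vMw$ by at most $\Delta_j$, for every $v\in P_{i+1}$.
All these numbers have modulus at most $1$.
Therefore a leading left singular vector $g_y$ of $M$ satisfies
\[
|v_xg_y|\ge\frac{1-\Delta_j}{1+\Delta_j}\,h_{i+1}(g_y)\ge(1-\eps/2)\,h_{i+1}(g_y).
\]

Fix $y$.
The vector $g_y$ depends only on the cores in $J$.
Consider the words $z$ on $(k-L',i+1]$ with $h_{k-L'}(M_zg_y)\ge(1-\eps/2)h_{i+1}(g_y)$.
After $T_z$, such a word is the unique maximizer of $h_{k-L'}(M_zg_y)$.
By Lemma~\ref{lem:shift}, the expected number of these words is at most $e^{\lambda L\eps}=e$.

Summing over $y$ gives $\E\bigl[V_{L'}\mathbf 1\{\Delta_j\le\eps/4\}\bigr]\le eN^j$.
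So $K_k\le3eN^j/\beta$ with probability at least $1-\beta$, which proves (a).

\medskip
(b) Assume $k\ge1$.
For $1\le|t|\le R/4$ we have $\log\E(\chi_R^2/R)^t\le Ct^2/R$.
By the Chernoff bound, if $k\le cR$, a product of at most $k$ independent copies of $\chi_R^2/R$ lies in $[e^{-0.01},e^{0.01}]$ except with probability $2e^{-cR/k}$.

For a prefix $x$ of length $l\le k$, the ratio $\|v_x\|^2/R^l$ is such a product.
Let $x\ne z$ have length $k$, and let $l$ be the last site at which they differ.
Given the cores before $l$, the vector $v_{x_{\le l}}\pm v_{z_{\le l}}$ is centered and normal, with independent coordinates of variance $\|v_{x_{<l}}\|^2+\|v_{z_{<l}}\|^2$.
The later slices are common to $x$ and $z$.
Hence
\[
\frac{\|v_x\pm v_z\|^2}{R^{k-l+1}\bigl(\|v_{x_{<l}}\|^2+\|v_{z_{<l}}\|^2\bigr)}
\]
is also such a product.

There are at most $4N^{2k}$ of these products.
For small $c_N$, all of them lie in $[e^{-0.01},e^{0.01}]$ except with probability $Ce^{-\sqrt R}$.
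In that case, for all $x\ne z$,
\[
|v_xv_z^T|=\tfrac14\bigl|\,\|v_x+v_z\|^2-\|v_x-v_z\|^2\bigr|\le0.03\,R^k<\|v_x\|^2 .
\]
So the linear function $v\mapsto vv_x^T$ exposes $v_x$ as a vertex, and different words give different pairs of vertices.
Thus $K_k=N^k$. \qed

\begin{thebibliography}{99}

\bibitem{ose} I. Oseledets, Tensor-train decomposition, \emph{SIAM J. Sci. Comput.} 33 (2011).

\bibitem{crno} A. Chertkov, G. Ryzhakov, G. Novikov, I. Oseledets, Optimization of functions given in the tensor train format, arXiv:2209.14808.

\bibitem{st} D. Spielman, S.-H. Teng, Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time, \emph{J. ACM} 51 (2004).

\bibitem{gp} N. Guglielmi, V. Protasov, Exact computation of joint spectral characteristics of linear operators, \emph{Found. Comput. Math.} 13 (2013).

\bibitem{wh} Z. Wu, Q. He, Optimal switching sequence for switched linear systems, arXiv:1805.04677.

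\bibitem{cm} B. Chazelle, J. Matou\v{s}ek, On linear-time deterministic algorithms for optimization problems in fixed dimension, \emph{J. Algorithms} 21 (1996).

\bibitem{gjl} L. Grasedyck, L. Juschka, C. L\"obbert, Finding entries of maximum absolute value in low-rank tensors, arXiv:1912.02072.

\bibitem{ttopt} K. Sozykin et al., TTOpt: a maximum volume quantized tensor train-based optimization and its application to reinforcement learning, \emph{NeurIPS} (2022).

\bibitem{ddy} A. Dektor, E. Dumitrescu, C. Yang, Sampling two-dimensional isometric tensor network states, arXiv:2602.02245.

\bibitem{bcfm} A. Bhattacharyya, G. Cormode, Y. Fu, K. Meel, Total variation distance estimation through domain reduction, arXiv:2609.18707.

\bibitem{ss} R. Smallwood, E. Sondik, The optimal control of partially observable Markov processes over a finite horizon, \emph{Oper. Res.} 21 (1973).

\bibitem{bv} R. Beier, B. V\"ocking, Typical properties of winners and losers in discrete optimization, \emph{STOC} (2004).

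\bibitem{mo} A. Moitra, R. O'Donnell, Pareto optimal solutions for smoothed analysts, arXiv:1011.2249.

\bibitem{br} T. Brunsch, H. R\"oglin, Improved smoothed analysis of multiobjective optimization, arXiv:1111.1546.

\bibitem{kv} A. Kalai, S. Vempala, Efficient algorithms for online decision problems, \emph{J. Comput. Syst. Sci.} 71 (2005).

\bibitem{afgq} J. Atnip, G. Froyland, C. Gonz\'alez-Tokman, A. Quas, Universal gap growth for Lyapunov exponents of perturbed matrix products, arXiv:2312.03181.

\bibitem{bdq} S. Bednarski, J. DeWitt, A. Quas, Effective gaps between singular values of non-stationary matrix products subject to non-degenerate noise, arXiv:2507.04058.

\bibitem{fgq} G. Froyland, C. Gonz\'alez-Tokman, A. Quas, Stochastic stability of Lyapunov exponents and Oseledets splittings for semi-invertible matrix cocycles, arXiv:1310.2398.

\bibitem{big} J. D. Biggins, The first- and last-birth problems for a multitype age-dependent branching process, \emph{Adv. Appl. Probab.} 8 (1976).

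\end{thebibliography}

\end{document}
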